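# CONTINUITY OF LINEAR PROGRAMS UNDER WEAKENED HAAR CONDITIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Meyer showed that the optimal value of a standard-form linear program with $m$ equations and $n$ variables is continuous, relative to solvable perturbations of all the data, if every $m$ columns of the constraint matrix are independent. We determine how much is lost when only every $m-r$ columns are assumed independent. Let $N_r$ be the least number of sets that cover these solvable programs so that the optimal value is continuous relative to each set. We prove that $N_1=n-m+2$ for $2\le m\le n$. For $m\ge4$ and $n\ge2m$, we prove that $N_2$ has order $n+m^{3/2}n^{1/2}$, that $N_3$ has order $n+m^{4/3}n^{2/3}$, and that $N_4$ already has order $mn$, the same as with no assumption on the matrix.

## 1. Introduction

When the constraint coefficients of a linear program are uncertain, its optimal value may jump even though every perturbed problem under consideration has a solution. Meyer [8, Theorem 10] proved that this cannot happen at a Haar matrix, that is, one in which every $m$ columns are independent. Our purpose is to find out how far this hypothesis can be relaxed.

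We consider programs

$$\text{minimize } cx\quad\text{subject to: } Ax=b,\ x\ge0,$$

where $A$ is $m\times n$ with columns $a_j$, and $2\le m\le n$. A program is identified with its data $p=(A,b,c)$. Its feasible set is $F(p)$, and its optimal value is $\omega(p)$. We say that $A$ has *defect at most $r$* if every $m-r$ of its columns are independent (its Kruskal rank is at least $m-r$). The programs that have an optimal solution form the set $\Psi$, and those among them whose matrix has defect at most $r$ form $\Psi_r$. Thus $\Psi_0\subseteq\Psi_1\subseteq\dots\subseteq\Psi_m=\Psi$.

Continuity already fails on $\Psi_1$, so an extension of Meyer's theorem has to distinguish cases. Let $N_r$ be the least number of subsets that cover $\Psi_r$ and are such that the restriction of $\omega$ to each is continuous. The subsets may be arbitrary. Meyer's theorem gives $N_0=1$. We show that $N_1=n-m+2$ and that, for $m\ge4$ and $n\ge2m$,

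$$N_2=\Theta(n+m^{3/2}n^{1/2}),\qquad N_3=\Theta(n+m^{4/3}n^{2/3}),\qquad N_r=\Theta(mn)\quad(4\le r\le m),$$

with absolute implied constants. By this measure, weakening the Haar condition by four columns is, up to a constant factor, as costly as dropping it.

The quantity $N_r$ is a *cardinal of discontinuity* in the terminology of Ziegler [13], who credits the notion to Weihrauch and computes it for several problems of linear algebra. Pauly [9] classified the solution of linear inequalities up to continuous reducibility. Conditions for stability at a given program, or along a given sequence, are due to Dantzig, Folkman and Shapiro [3], Martin [7], Robinson [11] and Wets [12]. None of these works determines $N_r$ for $r\ge1$.

Section 2 reduces upper bounds to the study of chains of programs. Section 3 gives the method for lower bounds and settles defect one. The upper bounds for defects two and three are proved in Section 4, and the matching examples, together with the example of defect four, are constructed in Section 5. Section 6 tabulates the results.

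## 2. Chains of discontinuities

The rank of an index set means the rank of the corresponding columns. An index set is *closed* if it contains every $j$ for which $a_j$ lies in the span of its columns. For $p\in\Psi$, let

$$B=\{j\mid x_j>0\text{ for some }x\in F(p)\},\qquad E=\{j\mid ya_j=c_j\text{ whenever }yA\le c\}.$$

Apply the existence of strictly complementary optimal solutions [4], first with $c$ and then with $b$ replaced by zero. This gives a $w$ with $wA\ge0$ and $wb=0$ such that $wa_j=0$ exactly for $j\in B$. It also gives a $z\ge0$ with $Az=0$, $cz=0$ and support $E$.

Hence $B$ is closed. The support of any $z\ge0$ with $Az=0$ lies in $B$, and it lies in $E$ if also $cz=0$. In particular $E\subseteq B$. Note also that $\dim F(p)=|B|-\operatorname{rank}B$.

A *certificate* for $p$ is a nonzero $w$ with $wA\ge0$ and $wb=0$. Its *zero set* $\{j\mid wa_j=0\}$ contains $B$ and has rank at most $m-1$. A certificate exists whenever $\operatorname{rank}B<m$: use the $w$ above, or a left null vector of $A$ if $B$ contains every index.

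The first lemma is a form of the constant rank criterion of [3]. The second is a standard dimension count.

**Lemma 1:** Let $p^i\to p$ in $\Psi$. If the sets $B$ and $E$ belonging to $p$ have the same ranks in every $A^i$ as in $A$, then $\omega(p^i)\to\omega(p)$.

**Proof:** See Appendix. ▲

**Lemma 2:** Let $Q$ be a set of $m-s$ indices. On the matrices in which $Q$ is independent there is a function $d_Q$, with values in $\{0,\dots,sn\}$, such that $d_Q(A')\le d_Q(A)$ for all $A'$ sufficiently near $A$. For such $A'$ the inequality is strict if some set containing $Q$ has different ranks in $A$ and $A'$.

**Proof:** See Appendix. ▲

A vector $z'$ *conforms* to $z$ if every nonzero component of $z'$ has the sign of the corresponding component of $z$. For a program $p_t$ we write $A_t$, $B_t$, $E_t$, and denote its rank function by $\rho_t$.

**Lemma 3:** If $N_r>T$, there is a *chain* $p_0,\dots,p_T\in\Psi_r$ with the following properties for each $t<T$.

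(a) Every nonzero minor of $A_t$ has the same sign in $A_{t+1}$. In particular $\rho_t\le\rho_{t+1}$.

(b) Let $M$ denote either $[A,-b]$ or $\binom{A}{c}$. For every nonzero null vector of $M_{t+1}$, some nonzero null vector of $M_t$ conforms to it.

(c) The zero set of any certificate for $p_{t+1}$ is contained in that of a certificate for $p_t$.

(d) Either $\rho_{t+1}(B_t)>\rho_t(B_t)$, in which case $t$ is a *primal step*, or $\rho_{t+1}(E_t)>\rho_t(E_t)$, in which case $t$ is a *dual step*. (Both may hold.)

Moreover:

(e) If $|Q|=m-s$ with $s\ge r$, there are at most $sn$ steps at which the rank of some set containing $Q$ increases.

**Proof:** We use levels of discontinuity (see Hertling [5] and [13, Proposition 8]). Put $\Psi^{(0)}=\Psi_r$, and let $\Psi^{(i+1)}$ be the set of discontinuities of the restriction of $\omega$ to $\Psi^{(i)}$. Since $\omega$ is continuous relative to each $\Psi^{(i)}\setminus\Psi^{(i+1)}$, the hypothesis gives a point $p_0\in\Psi^{(T)}$.

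Given $p_t\in\Psi^{(T-t)}$, take a sequence in $\Psi^{(T-t-1)}$ that converges to $p_t$ and whose values stay a fixed positive distance from $\omega(p_t)$. Let $p_{t+1}$ be a sufficiently late term. Property (a) is clear. For (b) and (c), there are only finitely many sign patterns, and if a pattern occurs infinitely often along the sequence, a limit of normalized vectors supplies the required vector for $p_t$. Lemma 1 gives (d). Lemma 2, applied to each of the finitely many sets $Q$, gives (e). ▲

Properties (a)–(c) are the familiar ones of weak maps of oriented matroids [1, Section 7.7]. Taking $Q=\emptyset$ in (e) shows that

$$N_r\le mn+1\qquad\text{for every }r.\tag{1}$$

## 3. Exclusion of variables and matrices of defect one

For lower bounds we work in the set $\mathcal K$ of programs in $\Psi_r$ whose matrix has a strictly positive first row. Any feasible program sufficiently near a member of $\mathcal K$ is again in $\mathcal K$. Feasible sets are locally uniformly bounded there, so $\omega$ is lower semi-continuous on $\mathcal K$.

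Fix a cover of $\Psi_r$ by $N_r$ sets relative to which $\omega$ is continuous. For $p\in\mathcal K$, let $h(p)$ count the sets $S$ of the cover for which $p$ lies in the closure of $S\cap\mathcal K$. Then $1\le h\le N_r$.

**Lemma 4:** Let $p\in\mathcal K$. Then $h(p')\le h(p)$ for all $p'\in\mathcal K$ sufficiently near $p$.

Suppose further that $p$ has a unique optimal solution $x'$, that $x'_a>0$, and that programs $p^\varepsilon\to p$ have the same objective as $p$ and the nonempty feasible set $F(p)\cap\{x_a=0\}$. Then $h(p^\varepsilon)<h(p)$ for small $\varepsilon$.

**Proof:** A set not counted at $p$ is not counted nearby, which proves the first assertion.

For the second, $\omega(p^\varepsilon)=\omega(p)+2\delta$ with $\delta>0$ independent of $\varepsilon$. Let $S$ be a member of the cover containing $p$. There is an open neighborhood $O$ of $p$ with $\omega<\omega(p)+\delta$ on $S\cap O$. The set $\{p'\in\mathcal K\cap O\mid\omega(p')>\omega(p)+\delta\}$ is relatively open in $\mathcal K$, misses $S$, and contains $p^\varepsilon$ for small $\varepsilon$. Thus $S$ is counted at $p$ but not at $p^\varepsilon$. ▲

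We call the passage from $p$ to $p^\varepsilon$ the *exclusion* of $a$. If a succession of sufficiently small perturbations contains $T$ exclusions, then $N_r>T$. This is a variant of Ziegler's flag argument [13, Lemma 16]. Uniqueness of the optimum can always be arranged beforehand by a small change of $c$.

**Theorem 1:** If $2\le m\le n$, then $N_1=n-m+2$.

**Proof:** For the lower bound take $a_j=(1,j,\dots,j^{m-2},0)^{\mathsf T}$ and $b=\sum_j a_j$. The matrix has defect at most one, and the feasible set is a polytope of dimension $n-m+1$. Make the optimum unique and choose a facet not containing it. This facet is defined by an equation $x_a=0$, and putting $\varepsilon>0$ in the last entry of column $a$ excludes $a$. The dimension falls by one, so $n-m+1$ exclusions are possible.

For the upper bound take a chain with $T=N_1-1$. At each step choose $B_t$ or $E_t$, whichever increases in rank. The chosen set is dependent in $A_t$ and has rank less than $m$. It therefore has at least $m$ elements and rank $m-1$. Let $H_t$ index all the columns of $A_t$ in its span. We claim that $H_t\subseteq H_{t-1}$.

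If $B_t$ was chosen, then $H_t=B_t$, and by (c) this set lies in the zero set of a certificate for $p_{t-1}$. That zero set has rank at most $m-1$ and contains $B_{t-1}$ and $E_{t-1}$, so it lies in $H_{t-1}$.

If $E_t$ was chosen, (b) gives a subset of $E_t\cap E_{t-1}$ that is dependent in $A_{t-1}$, and so has rank at least $m-1$. Both $H_t$ and $H_{t-1}$ contain this subset and have rank at most $m-1$ in $A_{t-1}$. The claim again follows.

The inclusion is strict, since $\rho_t(H_{t-1})=m$. Hence $n\ge|H_0|>\dots>|H_{T-1}|\ge m$, and $T\le n-m+1$. ▲

## 4. Upper bounds for defects two and three

For larger defects the sets $B_t$ need not be nested, and a variable may leave and return many times. The proof below shows that many variables cannot do so repeatedly at the same stages of the chain.

**Theorem 2:** If $r\in\{2,3\}$ and $4\le m\le n$, then

$$N_r\le44n+24\,m^{1+1/r}n^{1-1/r}.$$

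**Proof:** Take a chain with $T=N_r-1$. Every dependent set has more than $m-r$ elements.

*Dual steps.* At the last dual step there is a nonzero $z\ge0$ with $Az=0$ and $cz=0$. Carry it backward by (b). The support reached at time $0$ is dependent and lies in $E_t$ for every dual step $t$. Applying (e) to $m-r$ of its elements shows that there are at most $rn$ dual steps.

*Primal steps of rank $m-1$.* We may assume that there is a primal step. Let $t^*$ be the last one. Carrying a certificate backward from $t^*$ by (c) gives zero sets

$$L_0\supseteq\dots\supseteq L_{t^*},\qquad B_t\subseteq L_t,\qquad\rho_t(L_t)\le m-1.$$

If $\rho_t(B_t)=m-1$ at a primal step, then $B_t=L_t$ because $B_t$ is closed. Then $\rho_{t+1}(L_t)=m$, so all later zero sets are strictly smaller. There are thus at most $n$ such steps.

*Division into phases.* Let $x$ be a basic feasible solution of $p_{t^*}$, and carry the null vector $(x,1)$ of $[A,-b]$ backward by (b). The supports are nonempty and nested, and have at most $m+1$ elements. They therefore divide $\{0,\dots,t^*\}$ into at most $m+1$ intervals, on each of which the support is a fixed set $P$.

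We claim that the sets $B_t$ at the primal steps of one interval have more than $m-r$ common elements. If $n+1\notin P$, then $P$ is dependent and lies in each $B_t$.

Otherwise each $p_t$ of the interval has a feasible point $x^t$ with support $P\setminus\{n+1\}$. At the last primal step of the interval $B_t$ is dependent, so there is a second feasible point. Subtracting $x^t$ from it gives a nonzero null vector $z$ of $A_t$ that is nonnegative outside $P$. Carry $(z,0)$ backward through the interval. Each resulting $z^t$ is a feasible direction at $x^t$, so its support lies in $B_t$. The earliest of these supports is dependent and is contained in all the others. This proves the claim.

The primal steps of one interval for which $\rho_t(B_t)\le m-2$ will be called a *phase*. Fix a nonempty phase, with first step $t_1$ and last step $t_2$. Choose a set $Q$ of $m-3$ indices common to its sets $B_t$. This set is independent at all times. Put

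$$L=L_{t_2},\qquad\Delta=L_{t_1}\setminus L,\qquad\Sigma_t=B_t\cap L.$$

Then $Q\subseteq\Sigma_t$ and $B_t\subseteq L\cup\Delta$ at each step of the phase. The sets $\Delta$ of different phases are disjoint. By the *image* of an index at time $t$ we mean its column modulo the span of the columns $Q$ of $A_t$.

*Five nested families.* We divide the phase into five types. Within each type, $\rho_t(\Sigma_t)$ will be constant and $\Sigma_t$ will be nonincreasing in $t$.

The first type has $\rho_t(\Sigma_t)=m-3$. Here $\Sigma_t$ consists of the members of $L$ with zero image, and it is nonincreasing by (a). The second type has $\rho_t(\Sigma_t)=m-2$ and $\Sigma_t=L$.

At every remaining step, $\rho_t(\Sigma_t)=m-2$ and $\rho_t(L)=m-1$. At the first such step choose a coordinate vector $e$ outside the span of the columns $L$. By (a), it stays outside that span at the later ones. Define

$$\chi_t(i,j)=\det[A_Q,e,a_i,a_j]\qquad(i,j\in L),$$

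with columns taken from $A_t$. Up to a sign independent of $t$, this is a minor of $A_t$ or is identically zero.

The images of $L$ span a plane, and those of $\Sigma_t$ span a line in it. The other images lie strictly on one side of this line, as the vector $w$ of Section 2 shows. So for each $i\in\Sigma_t$ with nonzero image, $\chi_t(i,j)$ vanishes for $j\in\Sigma_t$ and has one strict sign for all $j\in L\setminus\Sigma_t$. Call this the sign of $i$. The last three types are distinguished by whether the signs that occur are $+$ only, $-$ only, or both.

Suppose that $s<t$ have the same one of these types and that $j\in\Sigma_t\setminus\Sigma_s$. The image of $j$ is nonzero at time $s$, hence at time $t$. Let $\sigma$ be its sign at time $t$, so that $\sigma\chi_t(j,i)\ge0$ for all $i\in L$. Some $i\in\Sigma_s$ has sign $\sigma$ at time $s$, and so $\sigma\chi_s(i,j)>0$. By (a), $\sigma\chi_t(i,j)>0$, contradicting antisymmetry. Thus $\Sigma_t\subseteq\Sigma_s$.

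*The length of a phase.* Within a type, group together the steps having the same set $\Sigma_t=\Sigma$. From the first step of a group to its last, the rank of $\Sigma$ is constant. We can therefore fix $u\in\Sigma$ such that $Q\cup\{u\}$ spans $\Sigma$ throughout that time.

For an index set $S$, let $\varphi_t(S)$ be the number of its members with nonzero image plus the number of distinct lines containing these images and the origin. By (a) this is nondecreasing in $t$, and it is at most $2|S|$.

At any step of the group except the last, the images of $\{u\}\cup(B_t\cap\Delta)$ have rank at most one, and this rank increases. So either a zero image becomes nonzero, or two nonzero parallel images cease to be parallel. In both cases $\varphi_t(\Delta\cup\{u\})$ increases. Since $0\le\varphi_t(\Delta\cup\{u\})-\varphi_t(\Delta)\le2$, the size of the group is at most $3$ plus the increase of $\varphi_t(\Delta)$ from its first step to its last.

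The groups of one type occupy disjoint time intervals. If $\kappa$ is the largest number of groups in a type, the phase therefore has at most

$$15\kappa+10|\Delta|\tag{2}$$

steps.

*Comparison of phases.* Let $\Sigma^1\supsetneq\dots\supsetneq\Sigma^\kappa$ be the sets of a type with $\kappa$ groups. Choose $v_i\in\Sigma^i\setminus\Sigma^{i+1}$ and put $X=\{v_1,\dots,v_{\kappa-1}\}$. Since $X\subseteq\Sigma^1$, it has rank at most $m-2$ at some step of the phase.

Moreover, every nonempty $Y\subseteq X$ has an element whose deletion lowers its rank at some step of the phase. Indeed, take $v_i\in Y$ with $i$ least, and a step $t$ with $\Sigma_t=\Sigma^{i+1}$. The closed set $B_t$ contains $Y\setminus\{v_i\}$ but not $v_i$.

Suppose that the sets $X$ of $r$ different phases had $m-1$ common elements. These elements have rank at most $m-2$ at a step of the latest of the phases. Go backward through the other $r-1$ phases, deleting in each an element that lowers the rank. Ranks do not increase backward in time, so we end with $m-r$ columns of rank at most $m-r-1$. This is impossible in $\Psi_r$.

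We finish with the counting argument of Kővári, Sós and Turán [6]. If index $j$ belongs to $\delta_j$ of the sets $X$, then

$$\sum_j\max(\delta_j-r+1,0)^r\le r!\sum_j\binom{\delta_j}{r}\le m(m+1)^r.$$

With $\mu=m^{1/r}n^{1-1/r}$, Hölder's inequality gives $\sum|X|\le(r-1)n+(m+1)\mu$. Summing (2) over the phases and adding the other steps, we obtain

$$T\le rn+11n+15(r-1)n+15(m+1)(\mu+1)\le44n+24m\mu-1,$$

where the last inequality uses $\mu\ge m\ge4$. ▲

## 5. Lower bounds for defects two, three and four

The five types in the preceding proof reflect the fact that a plane cone has at most two edges. For defect four the corresponding cone is three-dimensional and may have any number of edges. The construction below exploits this freedom, and a simpler version of it attains the bounds of Theorem 2. The use of small perturbations of irregular constraints to cut down a feasible set goes back to Robinson [11].

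**Theorem 3:** There is an absolute constant $m_0$ such that, for $m\ge m_0$ and $n\ge2m$,

$$N_r>\tfrac18\lfloor m/100\rfloor\,m^{1/r}n^{1-1/r}\quad(r=2,3),\qquad N_4>\lfloor2n/m\rfloor\,\lfloor m/100\rfloor^2.$$

We first describe the initial matrix. Put $R=\lfloor m/100\rfloor$ and

$$(q,\beta,k)=\begin{cases}(r,\,1,\,1)&\text{if }r=2,3,\\(2,\,3,\,\lfloor2n/m\rfloor)&\text{if }r=4.\end{cases}$$

In every case $r=1+\beta(q-1)$. Let $\mu=m^{1/q}n^{1-1/q}$.

For $\beta=1$ let $K=[0,\infty)$. For $\beta=3$ let $K$ be the cone generated by $d_\ell=(1,\ell,\ell^2)^{\mathsf T}$, $1\le\ell\le k$. The functional $f_\ell=(\ell^2,-2\ell,1)$ satisfies $f_\ell d_i=(i-\ell)^2$. It is therefore nonnegative on $K$, and vanishes there only on the ray of $d_\ell$.

Among rows $3,\dots,m-1$ fix $R$ disjoint blocks of $\beta$ rows. Write $a[j]$ for block $j$ of a column $a$. Let $W_j\subset\mathbb R^m$ be the subspace on which block $j$ and the last entry vanish.

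In this section the same letter denotes a column and its index. The columns are divided into

- a set $U=\{u_1,\dots,u_R\}$;
- sets $S_1,\dots,S_R$, each of $k$ columns;
- if $r=4$, sets $C_1,\dots,C_k$, each of $R$ columns;
- the set $V$ of all remaining columns.

**Lemma 5:** For all sufficiently large $m$ and all $n\ge2m$, there are sets $V_1,\dots,V_R\subseteq V$ with $|V_j|\ge m+\mu/8$, a number $M$, and a matrix of defect at most $r$ with the following properties.

(i) The first row is positive and the last row is zero. The second row is zero on $U$ and positive on $V$.

(ii) Block $j$ is zero on $\{u_1,\dots,u_j\}\cup V_j\cup S_j$. In each column of $C_\ell$ it is a positive multiple of $d_\ell$. In every other column outside $S_1\cup\dots\cup S_{j-1}$ it is interior to $K$.

(iii) The columns $V_j$ span $W_j$. For each $s\in S_j$, the vector $Mu_j-s$ is a combination of the columns $V_j$ with all coefficients positive.

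**Proof:** See Appendix. ▲

**Proof of Theorem 3:** Start with this matrix, with $b=u_1$, and with $c$ equal to $0$ on $U$ and $-1$ elsewhere. We perturb the program in $R$ rounds. Every perturbation is taken small enough for Lemma 4 to apply and for the open conditions noted below to be preserved. Write $F$ for the current feasible set.

During round $j$ we have $b=A\bar x$, where $\bar x\ge0$ has support $\{u_1,\dots,u_j\}$. The columns $U$ never change, so block $j$, the second entry and the last entry of $b$ are zero. The last row remains nonnegative. Call a column *live* if its last entry is zero; the other variables vanish on $F$.

At the start of round $j$, the columns that are not live are those of $S_1\cup\dots\cup S_{j-1}$, and blocks $j,\dots,R$ are unchanged. Hence $a[j]\in K$ for every live $a$. Property (iii) still holds for $j$, because it is an open condition on columns that remain in $W_j$.

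The columns $U$ are independent, so the existence of a $y$ with $c-yA$ zero on $U$ and negative elsewhere is also an open condition. It holds initially with $y=0$. It implies that $cx<c\bar x$ for every $x\in F$ other than $\bar x$. Thus $\bar x$ is not optimal unless $F=\{\bar x\}$.

Finally, (iii) gives a feasible direction at $\bar x$ that is positive on $V_j\cup\{s\}$, for any as yet unchanged $s\in S_j$.

*Round $j$ for $r=2,3$.* The feasible set has a point positive on $V_j$, so $\dim F\ge|V_j|-m\ge\mu/8$.

While $\dim F>0$, make the optimal vertex unique. It differs from the vertex $\bar x$, so some facet $F\cap\{x_a=0\}$ contains $\bar x$ but not the optimum. Add $\varepsilon$ to $a[j]$. The row forming block $j$ is nonnegative on the live columns and has right-hand side zero, so this excludes $a$. Each exclusion lowers the dimension by one, and we obtain at least $\mu/8$ of them.

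Afterwards give the single column of $S_j$ a small positive last entry.

*Round $j$ for $r=4$.* The round has stages $\ell=1,\dots,k$, each of which uses one column of $S_j$. At the start of a stage every live column has block $j$ in the pointed cone $K$. Hence all feasible points are supported on $\{u_1,\dots,u_j\}$, $V_j$ and the unused part of $S_j$.

Make the optimum $x'$ unique. Since an unused column remains, $F\ne\{\bar x\}$, and so $x'\ne\bar x$. If $x'$ vanished on $S_j$, the second row would force it to vanish on $V_j$, giving $x'=\bar x$. We may therefore choose an unused $s\in S_j$ with $x'_s>0$. Put

$$\omega^0=\min\{cx\mid x\in F,\ x_s=0\}>cx',$$

and choose $x''\in F$ positive on $V_j$ with $cx''<\omega^0$.

Replace $s[j]=0$ by $-\varepsilon d_\ell$. For $a\in C_\ell$ write $a[j]=\lambda_ad_\ell$, and raise component $a$ of $x''$ from zero to $\varepsilon x''_s/\lambda_a$. The resulting vector satisfies the new equations up to a residual of order $\varepsilon$ that lies in $W_j$. By (iii), the residual can be removed by changes of order $\varepsilon$ in the components $V_j$. So for small $\varepsilon$ there is, for each $a\in C_\ell$, a feasible point $x^a$ that vanishes on $C_\ell\setminus\{a\}$ and satisfies $cx^a<\omega^0$.

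The functional $f_\ell$ is nonnegative on block $j$ of every live column. Consequently the only columns with nonzero block $j$ that a feasible point can use are $s$ and those of $C_\ell$. A feasible point that vanishes on $C_\ell$ thus has $x_s=0$, and its value is at least $\omega^0$.

It follows that, as long as one of the points $x^a$ remains feasible, every optimal solution is positive on some member of $C_\ell$. This conclusion survives small changes of $c$. Make the optimum unique, take such a member, and add a small interior vector of $K$ to its block $j$. Applying $f_\ell$ shows that this excludes the member. The points $x^a$ belonging to members not yet excluded remain feasible. We can therefore exclude all $R$ members of $C_\ell$, one after another.

End the stage by giving $s$ a small positive last entry. Every live column again has block $j$ in $K$. The $k$ stages yield $kR$ exclusions.

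*Passage to the next round.* In both cases no column of $S_j$ is now live. If $j<R$, give $\bar x$ a small positive component at $u_{j+1}$ and set $b=A\bar x$. This establishes the conditions for round $j+1$.

The total number of exclusions is at least $R\mu/8$ for $r=2,3$, and is $kR^2$ for $r=4$. Lemma 4 completes the proof. ▲

## 6. Summary

Since $N_r\ge N_1>n/2$ when $r\ge1$ and $n\ge2m$, Theorem 1 supplies the term $n$ in the lower bounds and also covers $m<m_0$. Together with (1) and Theorems 2 and 3, this gives Table 1.

| Columns assumed independent | Number of continuity sets | Range |
|---|---|---|
| every $m$ | $1$ (Meyer [8]) | $m\le n$ |
| every $m-1$ | $n-m+2$ | $2\le m\le n$ |
| every $m-2$ | $\Theta(n+m^{3/2}n^{1/2})$ | $m\ge4,\ n\ge2m$ |
| every $m-3$ | $\Theta(n+m^{4/3}n^{2/3})$ | $m\ge4,\ n\ge2m$ |
| every $m-r$, $4\le r\le m$ | $\Theta(mn)$ | $m\ge4,\ n\ge2m$ |

Table 1. The cost of weakening the Haar condition

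The zero row in the examples is not essential. The matrix has rank $m$ after the first exclusion in Theorem 1. It also has rank $m$ after the first round in Theorem 3, since $V_1\cup V_2$ spans all vectors with last entry zero. Starting the count at these points shows that, for $m\ge4$ and $n\ge2m$, the same orders hold if only programs with full row rank and bounded feasible set have to be covered.

The lower bounds also apply to the primal and dual optimal solution sets, and to any rule for selecting an optimal solution, because continuity of any of these implies continuity of $\omega$. The upper bounds are asserted for $\omega$ only. We have not determined the exact values of $N_2$, $N_3$ and $N_4$, or their orders for $n<2m$.

## Appendix

**Proof of Lemma 1:** Along a convergent sequence of matrices that have the same rank as their limit, the left and right null spaces and the pseudo-inverses converge. Let $w$ and $z$ be the vectors of Section 2 that determine $B$ and $E$.

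Choose $w^i\to w$ with $w^iA^i_B=0$, and take any $x^i\in F(p^i)$. Then

$$\sum_{j\notin B}(w^ia^i_j)x^i_j=w^ib^i\to0,$$

so $x^i_j\to0$ for $j\notin B$. Let $x\in F(p)$ be positive on $B$. The system $A^i_B\xi=b^i-\sum_{j\notin B}a^i_jx^i_j$ is solvable, and $x_B$ satisfies it up to a residual tending to zero. It therefore has solutions $\xi^i\to x_B$. For large $i$ these give feasible points converging to $x$. Such points $x$ are dense in $F(p)$, so $\limsup\omega(p^i)\le\omega(p)$.

Next choose $z^i\to z$, supported on $E$, with $A^iz^i=0$. Let $\sigma^i\ge0$ be the slack vector of any dual feasible point of $p^i$. Then $\sigma^iz^i=c^iz^i\to0$, so $\sigma^i_E\to0$. Let $y$ be dual feasible for $p$, with strict inequalities outside $E$. The solvable systems $\eta A^i_E=c^i_E-\sigma^i_E$ have solutions $\eta^i\to y$, and these are dual feasible for large $i$. Such points $y$ are dense in the dual feasible set, so $\liminf\omega(p^i)\ge\omega(p)$. ▲

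**Proof of Lemma 2:** Project the columns of $A$ onto the orthogonal complement of the columns $Q$, and let $G(A)$ be the Gram matrix of the projections. It depends continuously on $A$. It belongs to the set $\mathcal G_0$ of positive semidefinite $n\times n$ matrices of rank at most $s$, which is semialgebraic of dimension at most $sn$. The family of index sets of its nonsingular principal submatrices determines the rank in $A$ of every set containing $Q$.

Let $\mathcal G_{i+1}$ consist of the points of $\mathcal G_i$ at which this family is not locally constant relative to $\mathcal G_i$. These sets are closed and semialgebraic. In any nonempty relatively open subset of $\mathcal G_i$, a point with a family of maximum size is a point of local constancy. Hence $D=\mathcal G_i\setminus\mathcal G_{i+1}$ is dense in $\mathcal G_i$.

A nonempty semialgebraic set $D$ satisfies $\dim(\overline D\setminus D)<\dim D$ [2, Proposition 2.8.13]. The dimensions of the nonempty $\mathcal G_i$ therefore decrease strictly, and $\mathcal G_{sn+1}$ is empty. The function $d_Q(A)=\max\{i\mid G(A)\in\mathcal G_i\}$ has the stated properties. ▲

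**Proof of Lemma 5:** We first choose the sets $V_j$. Give each of them one element of $V$ that belongs to no other. The number $\nu$ of remaining elements of $V$ is at least $n-2kR-2R\ge0.95n$. Put each of these into each $V_j$ independently with probability $(0.85m/\nu)^{1/q}$.

Each $V_j$ receives on average at least $0.89\mu$ elements, and the intersection of any $q$ of the sets has mean size $0.85m$. By Chernoff's bound, with probability at least $1-(R+R^3)e^{-\gamma m}$, for an absolute $\gamma>0$, all the sets have at least $0.85\mu$ elements and all these intersections have at most $0.9m$. For large $m$ fix such a choice. Since $m\le\mu/\sqrt2$, we have $|V_j|\ge m+\mu/8$.

For each column $a$ let $\Lambda_a\subseteq\mathbb R^m$ be the subspace defined by its linear requirements in (i) and (ii). These are the prescribed zeros and, for $a\in C_\ell$, proportionality of every block to $d_\ell$. We claim that

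$$\dim\sum_{a\in Y}\Lambda_a\ge|Y|\qquad\text{whenever }1\le|Y|\le m-r.\tag{3}$$

The sum splits over the blocks and the remaining rows, and its dimension is always at least $m-2-3R$. Call a block deficient if the sum does not contain all of its coordinate directions. If $Y\not\subseteq U$ and fewer than $q$ blocks are deficient, the dimension is at least $m-1-\beta(q-1)=m-r$.

If at least $q$ blocks are deficient, then $Y$ contains no column of any $S_j$, since such a column is restricted in only one block. It meets at most two sets $C_\ell$, since any three of the $d_\ell$ span $\mathbb R^3$. Its members in $V$ lie in an intersection of $q$ sets $V_j$. In this case, and also when $Y\subseteq U$,

$$|Y|\le3R+0.9m\le m-2-3R$$

for $m\ge50$. This proves (3).

Rado's theorem [10] states that a finite family of subspaces has linearly independent representatives if every $t$ of the subspaces span at least $t$ dimensions, for each $t$. By (3), any given $m-r$ columns can thus be chosen independent. Independence is the nonvanishing of a polynomial, so the matrices of defect at most $r$ are open and dense in $\prod_a\Lambda_a$.

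The condition that $V_j$ span $W_j$ is likewise open and dense, since it can be satisfied. For $r=2,4$ this follows from $\dim W_j=m-r$. For $r=3$ one further dimension is needed, and it is supplied by the element belonging only to $V_j$, whose subspace is all of $W_j$.

Now choose the columns outside $S_1\cup\dots\cup S_R$ so as to satisfy (i), (ii) and these spanning conditions. For $s\in S_j$ put

$$s=Mu_j-\sum_{v\in V_j}v.$$

This column lies in $\Lambda_s=W_j$. For large $M$ its first entry is positive and its blocks $1,\dots,j-1$ are interior to $K$, because the same is true of $u_j$. Properties (i)–(iii) now hold, and together they are open in $\prod_a\Lambda_a$. A last small perturbation within that product makes the defect at most $r$. ▲
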